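# Maximum Entropy Sampling with Totally Nonnegative Covariance Matrices: Optimal Rounding and an Exact Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum entropy sampling problem (MESP) asks for an order-$s$ principal submatrix of an order-$n$ covariance matrix with the largest log-determinant. The sampling algorithm of Li and Xie rounds a fractional solution without looking at the matrix. We ask when a rule of this kind can be optimal for the expected entropy. We show that systematic sampling is optimal at every fractional point if the matrix is totally nonnegative, and we prove a converse for matrices of rank $s$ in general position. For totally nonnegative matrices, we obtain the concave envelope of MESP in closed form and an exact polynomial-time algorithm. This class contains the previously solved tridiagonal and inverse-tridiagonal cases, as well as squared-exponential and half-integer Matérn covariances at arbitrary points of a line. We also show that the worst-case gap of swap local search drops to between $(k-1)\log 4$ and $k\log 16$, where $k=\min\{s,n-s\}$. In contrast, the A-Optimal MESP remains NP-hard.

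**Key words:** Maximum Entropy Sampling Problem; Total Nonnegativity; Systematic Sampling; Local Search Algorithm; A-Optimality.

## 1. Introduction

The maximum entropy sampling problem (MESP) chooses the $s$ most informative of $n$ jointly Gaussian observations. If their covariance matrix $C$ has rank $d\ge s$, the problem is

$$\text{(MESP)}\qquad z^*:=\max_S\{f(S):S\subseteq[n],\ |S|=s\},\qquad f(S):=\log\det(C_{S,S}).\tag{1}$$

Write $C=V^\top V$, where $V\in\mathbb R^{d\times n}$ has columns $v_i$, and let $\mathbb D:=\{x\in[0,1]^n:\sum_ix_i=s\}$. Li and Xie (2024), building on Nikolov (2015), study the concave relaxation

$$\text{(PC)}\qquad z^{LD}:=\max_{x\in\mathbb D}\ \Gamma_s\Big(\sum_{i\in[n]}x_iv_iv_i^\top\Big).\tag{2}$$

For a matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$, the objective is $\Gamma_s=\sum_{a\le\kappa}\log\lambda_a+(s-\kappa)\log\tau$. Here $\tau=(s-\kappa)^{-1}\sum_{a>\kappa}\lambda_a$, and $\kappa<s$ is the unique nonnegative integer with $\lambda_\kappa>\tau\ge\lambda_{\kappa+1}$, where $\lambda_0=\infty$.

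They round a solution $x$ by drawing $S$ with probability proportional to $\prod_{i\in S}x_i$. This rule never reads $C$. Its guarantee concerns the expected determinant, while its expected entropy can be $-\infty$.

Call a random size-$s$ set $\tilde S$ a *design for $x$* if $\mathbb P[i\in\tilde S]=x_i$ for all $i$. We ask:

> *For which covariance matrices can a rule that reads only $x$ maximize $\mathbb E[f(\tilde S)]$ over all designs for $x$?*

Such a rule gives a concave relaxation with no integrality gap. We show that one exists for the following class.

**Definition 1.** The pair $(C,s)$ is a *TN instance* if either

- (a) $C$ is totally nonnegative, that is, all its minors are nonnegative; or
- (b) $d=s$ and all $s\times s$ minors of $C$ are nonnegative.

Up to reordering the variables and changing their signs, which does not affect MESP, this covers the following cases (Karlin 1968, Fallat and Johnson 2011):

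(i) all covariance matrices that are tridiagonal or have a tridiagonal inverse;

(ii) $C_{ij}=\sigma_i\sigma_j\,\varphi(t_i-t_j)$ for arbitrary sites $t_1<\dots<t_n$ and scales $\sigma_i>0$, where $\varphi$ is the squared-exponential kernel, a Matérn kernel of half-integer smoothness, or any other even Pólya frequency function;

(iii) saturated D-optimal design for weighted polynomial or spline regression on a finite subset of the line, which is of type (b).

### 1.1. Relevant Literature

Earlier work bears on the question in three ways.

**Solvable Cases:** MESP is NP-hard (Ko et al. 1995), even if the support graph of $C$ is a star (Ohsaka 2024). Li and Xie (2024) show that PC is exact if $C$ is diagonal, $s=1$, or $s=n$. Al-Thani and Lee (2023) solve MESP by dynamic programming when the support graph of $C$ or $C^{-1}$ is a path or a spider with boundedly many legs. They also solve a class of arrowhead matrices. Fampa and Lee (2026) reduce the time for paths to $O(n^2)$. These methods need $C$ or $C^{-1}$ to be sparse. In a TN instance both may be dense, and the rank may be arbitrary.

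**Approximation Algorithms:** The sampling algorithm of Li and Xie (2024) satisfies $\log\mathbb E[\det(C_{\tilde S,\tilde S})]\ge z^*-b(n,s)$ at an optimal solution of PC, where
$$b(n,s):=s\log s+\log\binom ns-s\log n.$$
They also bound the gap of swap local search by $s\log s$. For general matrices this is attained by $V=[I_s\mid H]$ with a Hadamard matrix $H$.

**Total Positivity and Discrete Convexity:** Our main tool is an inequality of Skandera (2004); see also Lam (2015). Farber and Postnikov (2016) use it to determine which maximal minors can be simultaneously largest when all are positive. For type (b) with positive minors, the shape of our envelope is implicit in their work. Our arguments for the envelope and the exact algorithm follow the theory of multimodular and L-convex functions (Hajek 1985, Murota 2003, Kolmogorov and Shioura 2009). Systematic sampling is due to Madow (1949), and Hájek (1959) proved its optimality for a variance criterion under convex correlations. To our knowledge, these tools have not been applied to MESP.

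**Table 1.** Earlier results and results for TN instances.

| | Literature | This paper |
|---|---|---|
| Exact polynomial time | Paths, spiders with few legs, some arrowheads | All TN instances |
| Rounding loss $b(n,s)$ without reading $C$ | For $\log\mathbb E[\det]$ | For $\mathbb E[\log\det]$ |
| Gap of swap local search | $s\log s$ in general | $\min\{s,n-s\}\log16$ |
| A-Optimal MESP | NP-hard in general | Still NP-hard |

### 1.2. Summary of Contributions

For TN instances we prove the following.

(i) Systematic sampling is an optimal design for every $x\in\mathbb D$, so its expected entropy is the concave envelope of MESP. For rank-$s$ matrices in general position, this property characterizes type (b) up to signs.

(ii) Systematic sampling from an optimal solution of PC loses at most $b(n,s)$ in expected entropy. It can be derandomized with $n$ determinants.

(iii) MESP is solvable exactly in polynomial time, also with bounds on the number of points chosen from each interval.

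(iv) Swap local search has a linear gap. The proof replaces Hadamard's determinant bound by a Catalan number.

(v) The A-Optimal MESP is NP-hard.

*Organization:* Sections 2 and 3 prove (i) and (ii). Section 4 proves (iii) and (iv), Section 5 proves (v), and Section 6 concludes. The longer proofs are in Appendix A.

*Notation:* Let $k:=\min\{s,n-s\}$. An interval is a set of consecutive integers, and $\chi_S$ is the indicator vector of $S$. We write $\Delta_I(W)$ for the maximal minor of $W$ on the columns $I$, taken in increasing order. The symbols $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. We set $\log0=-\infty$. The Catalan numbers are given by $c_0=1$ and $c_m=\sum_{a=1}^mc_{a-1}c_{m-a}$. They satisfy $c_ac_b\le c_{a+b}\le4^{a+b}$.

## 2. Convex Programming Formulation

This section shows that spreading two subsets evenly between each other cannot decrease their total entropy. The concave envelope follows from this fact.

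### 2.1. A Balancing Inequality

**Definition 2.** The *imbalance* of a pair of sets $(S,T)$ on an interval $U$ is $\big||S\cap U|-|T\cap U|\big|$. A pair $(A,B)$ is a *balancing* of $(S,T)$ if $\chi_A+\chi_B=\chi_S+\chi_T$ and, on every interval, its imbalance is at most that of $(S,T)$.

If $|S|=|T|$, then all four sets have the same size.

**Lemma 1** (Skandera 2004; see Farber and Postnikov 2016, section 6). *Let $W\in\mathbb R^{r\times m}$ have nonnegative maximal minors, and let $I,J\subseteq[m]$ have size $r$. If $(K,L)$ is a balancing of $(I,J)$, then $\Delta_I(W)\Delta_J(W)\le\Delta_K(W)\Delta_L(W)$.*

This inequality passes to principal minors.

**Lemma 2.** *In a TN instance, let $|S|=|T|=s$ and let $(A,B)$ be a balancing of $(S,T)$. Then*
$$f(S)+f(T)\le f(A)+f(B).$$
*For type (a), this holds for sets $S,T$ of any sizes.*

*Proof.* For type (b), we have $\det(C_{S,T})=\Delta_S(V)\Delta_T(V)$. After negating a row of $V$ if necessary, all its maximal minors are nonnegative. Since $f(S)=2\log\Delta_S(V)$, Lemma 1 applies.

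For type (a), we use the standard embedding of all minors as maximal minors. Let $W$ be the $n\times2n$ matrix whose first $n$ columns are those of $C$ and whose column $2n+1-j$ is $(-1)^{n-j}e_j$ for $j\in[n]$. For $|R|=|T|$, let
$$I(R,T):=T\cup\{2n+1-j:j\in[n]\setminus R\}.$$
Expanding along the signed unit columns, from right to left, gives
$$\Delta_{I(R,T)}(W)=\det(C_{R,T}).\tag{3}$$
Hence $W$ has nonnegative maximal minors. For $0\le t\le n$,
$$|I(S,S)\cap[t]|=|S\cap[t]|,\qquad |I(S,S)\cap[2n-t]|=n-t+|S\cap[t]|.$$
So the imbalance of $(I(S,S),I(T,T))$ on an interval $U\subseteq[2n]$ equals that of $(S,T)$ on an interval of $[n]$ that depends only on $U$. It follows that $(I(A,A),I(B,B))$ is a balancing of $(I(S,S),I(T,T))$. Now apply Lemma 1. $\square$

We encode a set $S$ by its *height vector* $(|S\cap[t]|)_{t=0}^n$. For $h=(h_0,\dots,h_n)\in\mathbb Z^{n+1}$, let $F(h):=f(S)$ if $(h_i-h_{i-1})_{i\in[n]}=\chi_S$ for a size-$s$ set $S$. Otherwise let $F(h):=-\infty$. A *ramp* is a map $\phi:\mathbb Z\to\mathbb Z$ with $\phi(m+1)-\phi(m)\in\{0,1\}$ for all $m$. It acts on vectors coordinatewise.

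**Lemma 3.** *In a TN instance, all $g,h\in\mathbb Z^{n+1}$ and all ramps $\phi$ satisfy*
$$F(h)+F(g)\le F\big(h+\phi(g-h)\big)+F\big(g-\phi(g-h)\big).\tag{4}$$
*In particular, the ramp $\phi(m)=\max\{m,0\}$ gives*
$$F(h)+F(g)\le F(h\vee g)+F(h\wedge g).\tag{5}$$

*Proof.* We may assume that $h$ and $g$ encode size-$s$ sets $S$ and $T$. Each increment of $\phi(g-h)$ is either zero or the corresponding increment of $g-h$. So at each position, the two new vectors have the increments of $h$ and $g$, possibly interchanged. They therefore encode sets $A,B$ with $\chi_A+\chi_B=\chi_S+\chi_T$.

The difference of the new vectors is $\psi(g-h)$, where $\psi(m)=m-2\phi(m)$ is 1-Lipschitz. Thus $(A,B)$ is a balancing of $(S,T)$, and Lemma 2 applies. $\square$

**Corollary 1.** *If $C$ is totally nonnegative, then $z^*$ is a concave function of $s$.*

*Proof.* Take optimal sets of sizes $s-1$ and $s+1$. Sort their multiset union and deal it alternately into two size-$s$ sets. This is a balancing, so Lemma 2 applies. $\square$

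### 2.2. Concave Envelope of MESP

**Definition 3.** For $x\in\mathbb D$, let $y_t:=\sum_{i\le t}x_i$. The *systematic sample* with offset $u\in[0,1)$ and its expected entropy are
$$S(x,u):=\{i\in[n]:\lfloor y_i+u\rfloor>\lfloor y_{i-1}+u\rfloor\},\qquad \Psi_s(x):=\int_0^1f(S(x,u))\,du.$$

The set $S(x,u)$ has height vector $(\lfloor y_t+u\rfloor)_t$, and $\int_0^1\lfloor y_t+u\rfloor\,du=y_t$. Hence a uniform offset gives a design for $x$. This design takes at most $n$ values.

**Theorem 1.** *In a TN instance, every $x\in\mathbb D$ satisfies*
$$\Psi_s(x)=\max\{\mathbb E[f(\tilde S)]:\tilde S\text{ is a design for }x\}.\tag{6}$$
*Thus $\Psi_s$ is the smallest concave function on $\mathbb D$ that agrees with $f$ at the binary points, and*
$$z^*=\max_{x\in\mathbb D}\Psi_s(x).$$

*Proof.* If the maximum in (6) is $-\infty$, then (6) is immediate. Otherwise the optimal distributions form a nonempty polytope. Among them, choose one that minimizes the potential $\mathbb E\sum_U|\tilde S\cap U|^2$, where $U$ ranges over all intervals.

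Take $S,T$ in its support and apply Lemma 3 with $\phi(m)=\lfloor m/2\rfloor$. The resulting balancing $(A,B)$ has imbalance at most one on every interval. Move a small equal mass from each of $S,T$ to each of $A,B$. This preserves the inclusion probabilities and optimality. Since $2(a^2+b^2)=(a+b)^2+(a-b)^2$, it strictly lowers the potential unless $(S,T)$ also has imbalance at most one on every interval.

All height vectors start at zero. So the difference of any two height vectors in the support has all its entries in $\{0,1\}$ or all in $\{0,-1\}$. These vectors therefore form a chain, and each coordinate takes at most two consecutive values.

List the chain in increasing order, and give its members consecutive subintervals of $[0,1)$ with lengths equal to their probabilities. Coordinate $t$ becomes a nondecreasing function of $u$ with mean $y_t$ that takes at most two consecutive integer values. It must equal $\lfloor y_t+u\rfloor$ almost everywhere. This proves (6).

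Mixing designs shows that the right-hand side of (6) is concave. By Jensen's inequality, it lies below every concave function that agrees with $f$ at the binary points. Finally, $\Psi_s\le z^*$, with equality at an optimal binary point. $\square$

Two remarks are in order.

(i) Theorem 1 implies $\Psi_s(x)\le\Gamma_s(\sum_ix_iv_iv_i^\top)$. One value of $\Psi_s$ needs at most $n$ determinants.

(ii) PC itself is not exact on TN instances. For $V=\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix}$ and $s=2$, we have $z^*=0$, while the uniform point has value $\log(4/3)$. Direct sums give $z^{LD}-z^*\ge(s/2)\log(4/3)$.

When the rank is $s$, the sign condition in Definition 1 is also necessary.

**Proposition 1.** *Let $2\le s=d\le n-2$, and let all order-$s$ principal minors of $C$ be positive. Then (6) holds for every $x\in\mathbb D$ if and only if $(C,s)$ is of type (b) after changing the signs of some variables.*

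*Proof.* See Appendix A.1. $\square$

## 3. Systematic Sampling Algorithm and its Deterministic Implementation

Theorem 1 suggests rounding PC by systematic sampling.

**Algorithm 1** (Systematic Sampling).

1. Let $\hat x$ be an optimal solution of PC (2).
2. Draw $u$ uniformly from $[0,1)$.
3. Output $\tilde S:=S(\hat x,u)$.

**Theorem 2.** *In a TN instance, Algorithm 1 satisfies*
$$\mathbb E[f(\tilde S)]\ge z^{LD}-b(n,s)\ge z^*-b(n,s).$$

*Proof.* See Appendix A.2. $\square$

We compare this with theorems 5 and 6 of Li and Xie (2024).

(i) By Jensen's inequality, a lower bound on $\mathbb E[\log\det]$ is stronger than the same bound on $\log\mathbb E[\det]$. For instance, let $C$ be a direct sum of $s\ge2$ all-ones blocks of equal order at least two, and let $\hat x$ be uniform. Their rule has expected entropy $-\infty$, while Algorithm 1 always returns an optimal set.

(ii) The deterministic implementation returns the best of the at most $n$ sets $S(\hat x,u)$. Their derandomization takes $O(n^5s)$ time.

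(iii) Their results apply to every matrix and allow an inexact solution of PC. Theorem 2 requires an exact one.

## 4. Local Search Algorithms and their Guarantees

We first give a neighborhood for which local search is exact. We then analyze the usual swap neighborhood.

### 4.1. An Exact Local Search Algorithm

A *shift* replaces the current set by a set that interlaces it. In a left shift, every chosen point may move left, as long as it stays strictly to the right of the old position of its predecessor. This adds a binary vector to the height vector. A right shift subtracts one.

**Algorithm 2** (Shift Local Search).

1. Let $h$ be the height vector of any size-$s$ set with finite entropy.
2. For $\sigma=+1$ and then for $\sigma=-1$, repeat the following $k$ times:
   - find $A\subseteq[n-1]$ that maximizes $F(h+\sigma\chi_A)$;
   - update $h:=h+\sigma\chi_A$.
3. Output the set encoded by $h$.

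There can be exponentially many shifts, but the best one can be found efficiently.

**Lemma 4.** *For a rational TN instance, each maximization in Step 2 can be done in polynomial time by one submodular function minimization on fewer than $n$ elements.*

*Proof.* See Appendix A.3. $\square$

**Theorem 3.** *Algorithm 2 returns an optimal solution of every TN instance. For rational $C$, it runs in time polynomial in the encoding length of $C$.*

*Proof.* All vectors below have first coordinate $0$ and last coordinate $s$. Let $h^m$ be the iterate after $m$ steps with $\sigma=+1$. We claim that $h^m$ maximizes $F$ over
$$\mathcal B_m:=\{g:h^0_t\le g_t\le h^0_t+m\text{ for all }t\}.$$

This is clear for $m=0$. Suppose it holds for $m$. Take $g\in\mathcal B_{m+1}$ and let $A:=\{t:g_t>h^m_t\}$. Then $g-\chi_A\in\mathcal B_m$. Apply (4) with the ramp that is one on the positive integers and zero elsewhere:
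$$F(h^m)+F(g)\le F(h^m+\chi_A)+F(g-\chi_A)\le F(h^{m+1})+F(h^m).$$
Since $F(h^m)$ is finite, $F(g)\le F(h^{m+1})$. Also $h^{m+1}\in\mathcal B_{m+1}$, which proves the claim.

The height vectors of two size-$s$ sets differ by at most $k$ in each coordinate. So $h^k$ maximizes $F$ over all $g\ge h^0$. If $g^*$ is a global maximizer, then (5) gives
$$F(g^*\wedge h^k)\ge F(g^*)+F(h^k)-F(g^*\vee h^k)\ge F(g^*).$$
Hence some global maximizer lies below $h^k$. The same induction with the signs reversed shows that the second phase maximizes $F$ over all $g\le h^k$. The running time follows from Lemma 4. $\square$

Each step uses only Lemma 2, so the result extends to a richer model.

**Corollary 2.** *Let $(C^1,s),\dots,(C^m,s)$ be rational TN instances with a common order of the variables. Given integers $l_U\le u_U$ for the intervals $U\subseteq[n]$, the problem*
$$\max_S\Big\{\sum_{a\in[m]}\log\det(C^a_{S,S}):\ |S|=s,\ \ l_U\le|S\cap U|\le u_U\text{ for all }U\Big\}$$
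*is solvable in polynomial time.*

*Proof.* The inequality of Lemma 2 is preserved under sums. A balancing of two feasible sets is feasible, because $|A\cap U|$ and $|B\cap U|$ lie between $|S\cap U|$ and $|T\cap U|$. So Lemma 3 holds for the new objective, taken to be $-\infty$ on infeasible sets.

The objective is finite exactly on the solutions of the systems (7) in Appendix A.3, one for each matrix, together with the interval bounds. These are all difference constraints on the height vector. The Bellman–Ford algorithm finds an integer solution or shows that there is none. The proofs of Lemma 4 and Theorem 3 then apply. $\square$

We add three remarks.

(i) Corollary 2 covers minimum spacings, regional quotas, and averages over several length scales. By (3), which does not use symmetry, it also finds the largest $s\times s$ minor of any totally nonnegative matrix.

(ii) For kernels with irrational entries, Algorithm 2 needs polynomially many real arithmetic operations and evaluations of $f$.

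(iii) For nonsingular matrices of type (a), the order and the signs need not be given. The correlations of a totally nonnegative matrix satisfy $\rho_{il}\le\rho_{ij}\rho_{jl}$ for $i<j<l$. So the maximum spanning forest of the support graph, with weights $|\rho_{ij}|<1$, is unique and consists of consecutive pairs. Concatenate its paths, choose signs that make its edges positive, and test total nonnegativity by Neville elimination (Gasca and Peña 1992). The order and direction of the paths do not matter, since reversal and direct sums preserve total nonnegativity.

### 4.2. Analysis of the Swap Local Search Algorithm

The local search of Li and Xie (2024) stops at a *swap optimum*. This is a size-$s$ set $\hat S$ with finite entropy that no exchange of one element improves.

Suppose that no single column exchange increases the absolute value of a nonzero maximal minor. In general, Hadamard's inequality shows that $m$ exchanges gain at most a factor $m^{m/2}$. Nonnegativity reduces this factor to $c_m\le4^m$.

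**Lemma 5.** *Let $W$ have nonnegative maximal minors. Suppose that $\Delta_I>0$ and that $\Delta_J\le\Delta_I$ whenever $|J\setminus I|=1$. Then every maximal minor satisfies*
$$\Delta_J\le c_{|J\setminus I|}\,\Delta_I.$$

*Proof.* Give the columns in $I$ the sign $+1$ and the others the sign $-1$. For a set $D$ of columns whose signs sum to zero, let $r(D):=\Delta_{I\triangle D}/\Delta_I$. We use the following consequence of Lemma 1.

> $(\ast)$ Let $D_1,D_2$ be disjoint sets, each with sign sum zero. If reversing the signs on $D_1$ makes the signs alternate along $D_1\cup D_2$, then $r(D_1\cup D_2)\le r(D_1)\,r(D_2)$.

Indeed, the imbalance of $(I\triangle D_1,I\triangle D_2)$ on an interval $U$ is then zero or one, according to the parity of $|U\cap(D_1\cup D_2)|$. So this pair is a balancing of $(I,I\triangle(D_1\cup D_2))$.

We prove $r(D)\le c_m$ for $D=\{t_1<\dots<t_{2m}\}$ by induction on $m$. The cases $m\le1$ hold by assumption.

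*Case 1: the signs do not alternate along $D$.* Let $D_1$ consist of the $t_a$ with sign $(-1)^a$, and let $D_2:=D\setminus D_1$. Both sets are nonempty, and reversing the signs on $D_1$ makes the signs alternate. The total sign is zero before and after the reversal, so $D_1$ and $D_2$ each have sign sum zero. By $(\ast)$,
$$r(D)\le c_{|D_1|/2}\,c_{|D_2|/2}\le c_m.$$

*Case 2: the signs alternate.* The number $r(D)$ is the absolute value of the minor of $W_I^{-1}W$ on rows $D\cap I$ and columns $D\setminus I$. Expanding along the row or column of $t_1$ gives
$$r(D)\le\sum_{a=1}^m r(\{t_1,t_{2a}\})\;r(D\setminus\{t_1,t_{2a}\}).$$
The first factor in each term is at most one. The remaining set splits into $D_1=\{t_2,\dots,t_{2a-1}\}$ and $D_2=\{t_{2a+1},\dots,t_{2m}\}$. Each part alternates and has even size. When both are nonempty, $t_{2a-1}$ and $t_{2a+1}$ have the same sign. So $(\ast)$ applies, and
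$$r(D)\le\sum_{a=1}^mc_{a-1}c_{m-a}=c_m.\qquad\square$$

**Theorem 4.** *Every swap optimum $\hat S$ of a TN instance satisfies*
$$f(\hat S)\ge z^*-\log c_{2k}\ge z^*-k\log16.$$

*Proof.* See Appendix A.4. $\square$

The coefficient of $k$ cannot be improved by more than a factor of two.

**Proposition 2.** *For all $n$ and $s$ with $k\ge2$, some TN instance has a swap optimum $\hat S$ with $f(\hat S)\le z^*-(k-1)\log4$.*

*Proof.* See Appendix A.5. $\square$

## 5. Hardness of the A-Optimal MESP (A-MESP)

Li and Xie (2024) carry their relaxation and algorithms over to

$$\text{(A-MESP)}\qquad z_A^*:=\min_S\{\operatorname{tr}(C_{S,S}^{-1}):S\subseteq[n],\ |S|=s\}.$$

This problem is NP-hard in general (Nikolov et al. 2022). Total nonnegativity separates it from MESP.

**Theorem 5.** *A-MESP is NP-hard for rational totally nonnegative matrices, even when $d=s$ and $n=2s$.*

*Proof.* See Appendix A.6. $\square$

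Inequality (5) says that entropy favors moving points in the same direction. In the reduction, the trace penalizes such moves, and this encodes Partition. The proof gives weak NP-hardness only.

## 6. Conclusion

For totally nonnegative covariance matrices, one rounding rule that never reads the matrix is optimal at every fractional point. The inequality behind this fact also gives an exact polynomial-time algorithm and a linear gap for swap local search. The exact algorithm has no analogue for A-MESP unless P = NP.

The results are theoretical, and dynamic programming remains faster for tridiagonal matrices. Two questions are left open. First, we have not determined the exact constant for swap local search; we conjecture that $c_m$ in Lemma 5 can be replaced by $2^{m-1}$ for $m\ge1$. Second, observation noise can destroy total nonnegativity, and we do not know the complexity of MESP for $C+\omega I_n$ with $C$ totally nonnegative.

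## References

Al-Thani H, Lee J (2023) Tridiagonal maximum-entropy sampling and tridiagonal masks. *Discrete Applied Mathematics* 337:120–138.

Chen Z, Fampa M, Lee J (2024) Generalized scaling for the constrained maximum-entropy sampling problem. *Mathematical Programming*.

Fallat SM, Johnson CR (2011) *Totally Nonnegative Matrices* (Princeton University Press).

Fampa M, Lee J (2026) Faster dynamic programming for tridiagonal maximum-entropy sampling. arXiv:2610.08466.

Farber M, Postnikov A (2016) Arrangements of equal minors in the positive Grassmannian. *Advances in Mathematics* 300:788–834.

Gasca M, Peña JM (1992) Total positivity and Neville elimination. *Linear Algebra and its Applications* 165:25–44.

Hajek B (1985) Extremal splittings of point processes. *Mathematics of Operations Research* 10(4):543–556.

Hájek J (1959) Optimum strategy and other problems in probability sampling. *Časopis pro pěstování matematiky* 84:387–423.

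Karlin S (1968) *Total Positivity* (Stanford University Press).

Ko CW, Lee J, Queyranne M (1995) An exact algorithm for maximum entropy sampling. *Operations Research* 43(4):684–691.

Kolmogorov V, Shioura A (2009) New algorithms for convex cost tension problem with application to computer vision. *Discrete Optimization* 6(4):378–393.

Lam T (2015) Dimers, webs, and positroids. *Journal of the London Mathematical Society* 92(3):633–656.

Li Y, Xie W (2024) Best principal submatrix selection for the maximum entropy sampling problem: Scalable algorithms and performance guarantees. *Operations Research* 72(2):493–513. Numbering follows arXiv:2001.08537.

Madow WG (1949) On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20(3):333–354.

Murota K (2003) *Discrete Convex Analysis* (SIAM).

Nikolov A (2015) Randomized rounding for the largest simplex problem. *Proceedings of the 47th ACM Symposium on Theory of Computing*, 861–870.

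Nikolov A, Singh M, Tantipongpipat U (2022) Proportional volume sampling and approximation algorithms for A-optimal design. *Mathematics of Operations Research* 47(2):847–877.

Ohsaka N (2024) On the parameterized intractability of determinant maximization. *Algorithmica* 86.

Schrijver A (2000) A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B* 80(2):346–355.

Shen L, Kılınç-Karzan F (2026) From majorization to scaling: Advancing convex relaxations of maximum entropy sampling problem. arXiv:2604.10363.

Skandera M (2004) Inequalities in products of minors of totally nonnegative matrices. *Journal of Algebraic Combinatorics* 20:195–211.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

Sufficiency is Theorem 1, since sign changes do not affect $f$.

For necessity, take a set $R$ of size $s-2$ and indices $a<b<c<e$ outside it. Write $Rab$ for $R\cup\{a,b\}$. The maximal minors of $V$ are nonzero and satisfy the Plücker relation
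$$\Delta_{Rac}\Delta_{Rbe}=\Delta_{Rab}\Delta_{Rce}+\Delta_{Rae}\Delta_{Rbc}.$$
Let $x=\chi_R+\frac12\chi_{\{a,b,c,e\}}$. Each of the three products corresponds to a design for $x$ that is uniform on two sets. The product on the left corresponds to systematic sampling, so by (6) it has the largest absolute value. This forces all three products to have the same sign.

For $i\ne j$, let $\eta_{ij}$ be the sign of $\Delta_{T\cup\{i\}}\Delta_{T\cup\{j\}}$, where $T$ has size $s-1$ and avoids $i$ and $j$. By the previous paragraph, exchanging one element of $T$ does not change this sign. So $\eta_{ij}$ is independent of $T$.

For $i,j\ne1$, the bound $s-1\le n-3$ lets us choose $T$ avoiding $1$, $i$ and $j$. This gives $\eta_{ij}=\eta_{1i}\eta_{1j}$. Multiply $v_i$ by $\eta_{1i}$ for each $i\ne1$. Then no exchange changes the sign of a maximal minor, so all maximal minors have the same sign. Hence all $s\times s$ minors of the new covariance matrix are positive. $\square$

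### A.2. Proof of Theorem 2

Let $x$ maximize the objective of PC over the larger set $\{x\ge0:\sum_ix_i=s\}$. For $w\in\mathbb R^n$, define
$$X(w):=\sum_ix_ie^{w_i}v_iv_i^\top,\qquad G(w):=\Gamma_s(X(w)).$$
The rank $r\ge s$ of $X(w)$ does not depend on $w$, so $G$ is finite. This rescaling is studied by Chen et al. (2024) and Shen and Kılınç-Karzan (2026). Steps 1 and 2 prove the two properties of it that we need, and we claim no novelty for them.

**Step 1. The function $G$ is convex.** In terms of the eigenvalues of $X(w)$,
$$G(w)=\max\Big\{\sum_{a\le r}p_a\log\frac{\lambda_a}{p_a}:\ 1\ge p_1\ge\dots\ge p_r\ge0,\ \sum_ap_a=s\Big\}.$$
Indeed, $p_a=\min\{1,\lambda_a/\tau\}$ satisfies the KKT conditions and has value $\Gamma_s$.

By summation by parts, it suffices to show that each $\log(\lambda_1\cdots\lambda_m)$ with $m\le r$ is convex in $w$. The product $\lambda_1\cdots\lambda_m$ is the maximum of $\det(Z^\top X(w)Z)$ over $d\times m$ matrices $Z$ with orthonormal columns. By the Cauchy–Binet formula, each such determinant is a nonnegative combination of exponentials of linear functions of $w$. It is therefore log-convex.

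**Step 2. A linear lower bound.** We have $\Gamma_s(\alpha X)=\Gamma_s(X)+s\log\alpha$ for $\alpha>0$. So the choice of $x$ gives
$$G(w)\le G(0)+s\log\Big(\frac1s\sum_ix_ie^{w_i}\Big).$$
Equality holds at $w=0$, where the right-hand side has gradient $x$. Every subgradient of $G$ at zero therefore equals $x$. Hence $G(w)\ge G(0)+w^\top x$.

**Step 3. Existence of a good design.** Lemma 5 of Li and Xie (2024), which they derive from Nikolov (2015), states that every $y\ge0$ satisfies
$$\sum_{|S|=s}\det(C_{S,S})\prod_{i\in S}y_i\ge\exp\Gamma_s\Big(\sum_iy_iv_iv_i^\top\Big).$$
Take $y_i=x_ie^{w_i}$. Maclaurin's inequality gives $\sum_{|S|=s}\prod_{i\in S}x_i\le e^{b(n,s)}$. Together with Step 2, this shows
$$\max_{|S|=s}\{f(S)+w^\top(\chi_S-x)\}\ge G(0)-b(n,s)\qquad\text{for all }w.$$
By linear programming duality over the sets with finite entropy, some design for $x$ has expected entropy at least $G(0)-b(n,s)$.

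In particular $x\in\mathbb D$, so $G(0)=z^{LD}$. Hence every optimal solution $\hat x$ of PC is a valid choice of $x$. By Theorem 1, systematic sampling is at least as good as the design just found. $\square$

### A.3. Proof of Lemma 4

**Step 1. The domain of $F$.** For $0\le t,r\le n$, let
$$\beta_{tr}:=\max\{g_r-g_t:F(g)>-\infty\}.$$
This maximizes a linear function over the size-$s$ independent sets of a linear matroid, so the greedy algorithm computes it. We claim that an integer vector $g$ has $F(g)>-\infty$ if and only if
$$g_r-g_t\le\beta_{tr}\qquad\text{for all }t,r.\tag{7}$$

Necessity is clear. Conversely, assume (7). Adding a constant to all coordinates does not change $F$. So for each pair $t,r$, the domain contains a vector $g^{tr}$ with $g^{tr}_t=g_t$ and $g^{tr}_r\ge g_r$. Then $g=\bigwedge_t\bigvee_rg^{tr}$, which lies in the domain by (5).

**Step 2. Reduction to submodular minimization.** Let $\sigma=+1$; the other case is symmetric. By (7), $F(h+\chi_A)$ is finite exactly when $r\in A$ implies $t\in A$ for every pair with $h_r-h_t=\beta_{tr}$. Delete the elements from which these implications lead to $0$ or $n$. The admissible sets $A$ are then the closed sets of a known digraph. By (5), the function $A\mapsto F(h+\chi_A)$ is supermodular on them.

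A rational submodular function on the closed sets of a given digraph can be minimized in polynomial time from a value oracle (Schrijver 2000, including its extension to ring families).

**Step 3. Rounding the logarithms.** Scale $C$ to be integral. The finite values of $F$ are then logarithms of integers in $[1,M]$, where $\log M$ is polynomial in the input length. Distinct values differ by at least $1/M$.

Let $\epsilon:=1/(5n^2M)$. Compute a rational $\tilde F(A)$ within $\epsilon$ of $F(h+\chi_A)$ by a fixed procedure, and maximize $\tilde F(A)+2\epsilon|A|^2$. For incomparable sets $A$ and $A'$,
$$|A\cup A'|^2+|A\cap A'|^2-|A|^2-|A'|^2=2\,|A\setminus A'|\,|A'\setminus A|\ge2.$$
So the quadratic term absorbs the four rounding errors. For comparable sets, the supermodular inequality is an equality. Hence the new function is supermodular. Its maximizer has $F$-value within $2\epsilon+2\epsilon n^2<1/M$ of the optimum, and is therefore optimal. $\square$

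### A.4. Proof of Theorem 4

Write $S=\hat S$, and let $T$ be optimal, so that $|T\setminus S|\le k$. For type (b), Lemma 5 applied to $V$ gives $z^*-f(S)\le2\log c_k\le\log c_{2k}$.

For type (a), let $\bar S:=[n]\setminus S$ and define
$$P:=C_{S,S}^{-1},\qquad Y:=PC_{S,\bar S},\qquad Q:=C_{\bar S,\bar S}-C_{\bar S,S}PC_{S,\bar S}.$$
Exchanging $i\in S$ for $j\in\bar S$ multiplies the determinant by $P_{ii}Q_{jj}+Y_{ij}^2$. Swap optimality therefore gives
$$P_{ii}Q_{jj}+Y_{ij}^2\le1,$$
which is lemma 7 of Li and Xie (2024) in different notation.

Multiplying $C$ by a positive scalar does not change the gap, so we may assume $\max_iP_{ii}=1$. Then $Q_{jj}\le1$ for all $j$. Since $P$ and $Q$ are positive semidefinite, all entries of $P$, $Q$ and $Y$ have absolute value at most one.

Consider the matrix $W$ of (3) and the set $I=I(S,S)$. One exchange in $I$ changes the minor $\det(C_{S,S})$ in one of three ways:

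- It replaces one row or one column. The ratio of the minors is some $|Y_{ij}|$.
- It deletes one row and one column. The ratio is some $|P_{ii'}|$.
- It adds one row and one column. The ratio is some $|Q_{jj'}|$.

So $I$ satisfies the hypothesis of Lemma 5. Since $|I(T,T)\setminus I|=2|T\setminus S|\le2k$, we conclude that $\det(C_{T,T})\le c_{2k}\det(C_{S,S})$. $\square$

### A.5. Proof of Proposition 2

First let $n=2s$. With the convention $e_{s+1}:=(-1)^{s-1}e_1$, define vectors in $\mathbb R^s$ by
$$v_{2i-1}:=e_i,\qquad v_{2i}:=\tfrac12(e_i+e_{i+1}),\qquad i\in[s].$$

If the even columns are replaced by zero, all maximal minors are nonnegative. Adding a nonnegative multiple of a column to an adjacent column preserves this property. So does adding a nonnegative multiple of $(-1)^{s-1}v_1$ to the last column. These operations produce $V$, so the instance is of type (b).

The odd columns have determinant $1$, and the even columns have determinant $2^{1-s}$. Exchanging one even column for an odd one gives a matrix that is triangular after reordering, with absolute determinant $2^{1-s}$. So the even columns form a swap optimum whose gap is at least $(s-1)\log4$.

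If $n>2s$, append zero columns. If $n<2s$, take the direct sum of the $k\times2k$ construction and $I_{s-k}$. $\square$

### A.6. Proof of Theorem 5

We reduce from Partition. Given positive integers $a_1,\dots,a_s$ with $s\ge2$, it asks whether $\sum_i\sigma_ia_i=0$ for some $\sigma\in\{\pm1\}^s$.

**Step 1. The instance.** Let
$$a:=\sum_ia_i,\qquad N:=40a^2,\qquad t_i:=N^i,\qquad \pi_i:=t_i^2,\qquad \Pi:=\sum_i\pi_i.$$
The polynomial
$$p(t):=\sum_i\pi_i\prod_{j\ne i}(t-t_j)$$
has degree $s-1$ and leading coefficient $\Pi$. Let $\delta:=N^{-\gamma s^2}$ for a sufficiently large absolute integer constant $\gamma$. Below, a term $O(\delta^m)$ hides a factor $N^{O(s^2)}$ that does not depend on $\gamma$.

The $2s$ candidates are the nodes $\xi=t_i\pm\delta a_i$, in increasing order. For a node $\xi$ near $t_i$, set
$$\omega_\xi:=\frac{|p(\xi)|}{t_i},\qquad v_\xi:=\frac1{\omega_\xi}\big(\delta^{-2},\ \delta^{-2}\xi,\ \dots,\ \delta^{-2}\xi^{s-2},\ \xi^{s-1}\big)^\top.$$
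Since $|p(t_i)|\ge t_i^2$ and $p(\xi)=p(t_i)+O(\delta)$, we have $\omega_\xi\ge1$.

The matrix $V$ is a Vandermonde matrix on increasing positive nodes, with positively scaled rows and columns. All its minors are therefore positive. By the Cauchy–Binet formula, $C=V^\top V$ is totally nonnegative of rank $s$. Its entries are rational and have polynomial length.

**Step 2. The objective.** For a size-$s$ set $S$, we have $\operatorname{tr}(C_{S,S}^{-1})=\|V_S^{-1}\|_F^2$. Row $\xi$ of $V_S^{-1}$ is $\omega_\xi$ times the coefficient vector of the Lagrange polynomial of $\xi$, with all coefficients except the leading one multiplied by $\delta^2$. Hence
$$H(S)\le\operatorname{tr}(C_{S,S}^{-1})\le(1+O(\delta^4))\,H(S),\qquad H(S):=\sum_{\xi\in S}\frac{\omega_\xi^2}{\prod_{\zeta\in S\setminus\{\xi\}}(\xi-\zeta)^2}.\tag{8}$$

If $S$ contains both nodes near some $t_i$, then $H(S)\ge\delta^{-2}N^{-O(s^2)}>\Pi+1$.

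Otherwise $S$ consists of the nodes $\xi_i=t_i+\delta u_i$, where $u_i=\sigma_ia_i$ for some signs $\sigma_i$. Let $\theta_i:=p(\xi_i)/\prod_{j\ne i}(\xi_i-\xi_j)$. Comparing leading coefficients in Lagrange interpolation gives $\sum_i\theta_i=\Pi$. Therefore
$$H(S)=\sum_i\frac{\theta_i^2}{\pi_i}=\Pi+\sum_i\frac{(\theta_i-\pi_i)^2}{\pi_i}.\tag{9}$$

**Step 3. Expansion in $\delta$.** As a function of a complex variable $\delta$, each $\theta_i$ is analytic and bounded by $N^{O(s^2)}$ on $|\delta|\le1/a$. Cauchy's estimates give $\theta_i=\pi_i+\delta\dot\theta_i+O(\delta^2)$. From
$$\frac{p'(t_i)}{p(t_i)}=\sum_{j\ne i}\frac{1+\pi_j/\pi_i}{t_i-t_j}$$
we obtain
$$\dot\theta_i=\sum_{j\ne i}\frac{\pi_iu_j+\pi_ju_i}{t_i-t_j}.$$

Write $\sum_i\dot\theta_i^2/\pi_i=u^\top Mu$ with a symmetric rational matrix $M$. For $j\ne l$, the coefficient of $\pi_i$ in $M_{jl}$, for $i\notin\{j,l\}$, is
$$\frac1{(t_i-t_j)(t_i-t_l)}+\frac1{(t_j-t_i)(t_j-t_l)}+\frac1{(t_l-t_i)(t_l-t_j)}=0.$$
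The remaining terms give
$$M_{jl}=\frac{\pi_j+\pi_l}{(t_j-t_l)^2}=1+\frac{2t_jt_l}{(t_j-t_l)^2}\in\Big[1,\ 1+\frac4N\Big].$$

Let $q:=\sum_j(M_{jj}-1)a_j^2$, which does not depend on $\sigma$. Then
$$\Big|u^\top Mu-q-\Big(\sum_i\sigma_ia_i\Big)^2\Big|\le\frac{4a^2}N=\frac1{10}.$$
By (8) and (9), $\operatorname{tr}(C_{S,S}^{-1})=\Pi+\delta^2u^\top Mu+O(\delta^3)$. For large $\gamma$, the error term is at most $\delta^2/10$ in absolute value, and $\delta^2(q+1/2)<1$. Since $\sum_i\sigma_ia_i$ is an integer, the Partition instance has a solution if and only if
$$z_A^*\le\Pi+\delta^2\big(q+\tfrac12\big).\qquad\square$$
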